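# An Exact Frequency-Domain Criterion for Nearest-Action Control of Identical Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the frequency-domain hypothesis for exponential stability under nearest-action control can be relaxed, when one controller drives any number of identical copies of a continuous-time linear plant. For three families of uniformly or logarithmically extended direction sets, an input-to-state estimate with common constants holds if and only if a nominal linear loop is stable and a multiplier inequality is feasible. This gives the best common decay rate for uniform extensions and, for Hurwitz plants, the threshold for the logarithmic step. If moreover $CB$ is symmetric and the frequency response crosses the negative real axis, every step beyond the threshold produces an unforced periodic Filippov solution, for some number of copies and some direction set of minimal cardinality. We also show that the circle criterion is not valid under the weak sector condition proposed for this problem.

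## 1. Introduction

Actuators assembled from a few on/off units, such as banks of pumps, can push a plant only along finitely many directions and with discrete magnitudes. Nearest-action control (NAC) handles this restriction by applying the admissible input closest to the negative of the output. For observable passive plants with $m$ inputs, $m+1$ directions give practical stability [2], and switching among the actions gives asymptotic stability [3]. Almuzakki, Jayawardhana, Tanwani and Vakis [1] extend each direction by uniformly or logarithmically spaced magnitudes. They state exponential input-to-state stability (ISS) estimates under a circle-type hypothesis. We ask for the weakest hypothesis under which such estimates hold.

In quantized control, coarsest logarithmic quantizers are known for single-input quadratic stabilization [4, 5], and direction–magnitude quantizers have been designed by covering arguments [6]. A nearest-action map is also a subgradient, so the multipliers of O'Shea, Zames and Falb [7, 8, 9] give sufficient conditions by standard arguments [10].

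Necessity is harder. For a single discrete-time loop the multiplier test is conservative [12]. In the work closest to ours, Kharitenko and Scherer [11] prove that it becomes exact, in discrete time, when the plant is replaced by arbitrarily many copies. We borrow from them the passage to copies and the idea of turning a dual solution into a trajectory; see [13, 14] for the duality itself. Their nonlinearity may be any slope-restricted subgradient. They obtain a large gain using disturbances at both ports, and an unforced oscillation when a certain finite linear program has value zero. This leaves open what is true for NAC, whose gain is fixed and whose directions are finite in number.

We answer this question in continuous time, again for arbitrarily many copies.

- Theorem 1 gives a necessary and sufficient condition for an ISS estimate common to a family of NAC laws. Only input disturbances are used. For a prescribed logarithmic step, minimal direction sets are already the worst case.
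- Corollaries 1 and 2 give the best common decay rate and the step threshold.
- Theorem 2 constructs unforced oscillations for every step beyond the threshold, for Hurwitz plants with symmetric $CB$ and a crossing of the negative real axis.
- Proposition 1 and Example 3 show that the weak-sector circle criterion [1, Theorem 1] fails with two or more inputs, even for nearest-action maps. These two statements need no copies.

Section 2 sets up the problem and Section 3 proves the main results. Section 4 computes examples, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

**Notation:** Euclidean and Hilbert norms are written $|\cdot|$. For complex vectors, $\langle v,y\rangle=\operatorname{Re}v^*y$. We put $\operatorname{He}X=(X+X^*)/2$, and $\overline{\mathbb R}$ is the one-point compactification of $\mathbb R$.

### 2.1. Lur'e loops and the weak sector

Let $(A,B,C)$ be a real plant with $n$ states, $m$ inputs, $m$ outputs and transfer function $G$. Consider
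$$\dot x=Ax+B(\Delta-v),\qquad y=Cx,\qquad v\in\Psi(y). \tag{1}$$
A solution is an absolutely continuous $x$, together with a measurable $v$, satisfying (1) almost everywhere. The weak sector condition of [1] is
$$k_1|y|^2\le\langle v,y\rangle\le k_2|y|^2. \tag{2}$$
It leaves the component of $v$ orthogonal to $y$ free. As a result, one of its two bounds is always redundant.

**Proposition 1.** *Let $B\ne0$, $\operatorname{rank}C\ge2$ and $k_1\le k_2$. Let $\Psi(0)=\{0\}$, and for $y\neq0$ let $\Psi(y)$ contain exactly the vectors satisfying (2). Suppose that every solution with $\Delta=0$ obeys $|x(t)|\le ce^{-\varepsilon t}|x(0)|$. Then $CB$ is symmetric, semidefinite and nonzero. The same estimate holds with $k_2=\infty$ if $CB\succeq0$, and with $k_1=-\infty$ if $CB\preceq0$.*

**Proof.** The set $\Psi(y)$ consists of the vectors $Ky$ with $K=kI+S$, $k\in[k_1,k_2]$ and $S$ skew. As in [16], let $\|x(0)\|_*$ be the supremum of $e^{\varepsilon t}|x(t)|$ over $t\ge0$ and piecewise constant $K(t)$. This is a norm between $|\cdot|$ and $c|\cdot|$, in which each $e^{t(A+\varepsilon I-BKC)}$, $t\ge0$, is nonexpansive.

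Replace $(t,S)$ by $(t/j,jS)$ and let $j\to\infty$. It follows that all $e^{BSC}$ are isometries. They generate a bounded group, so we may choose coordinates in which they are orthogonal. Then $x^\top BSCx=0$ for all skew $S$, that is,
$$(B^\top x)_i(Cx)_j=(B^\top x)_j(Cx)_i\quad\text{for all }i,j,x.$$
Two of the linear forms $(Cx)_i$ are independent, so unique factorization gives $B=\theta C^\top$ with $\theta\ne0$. Hence $CB=\theta CC^\top$.

The maps $BSC$ now exhaust the skew maps of $Z=\operatorname{range}C^\top$, and $\dim Z\ge2$. So $\|x\|_*$ depends on the component $x_Z$ only through $|x_Z|$, and by convexity it is nondecreasing in $|x_Z|$. If $\theta>0$, then $e^{-tBC}$ is therefore nonexpansive. Directional derivatives of a norm are sublinear, so $\frac{d}{dt}\|x\|_*\le-\varepsilon\|x\|_*$ whenever $k\ge k_1$. The case $\theta<0$ is symmetric. ∎

### 2.2. Nearest-action maps

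For a real Hilbert space $\mathcal H$, the matrices $A,B,C$ act on $\mathcal H^n$ and $\mathcal H^m$ with unchanged norms. The choice $\mathcal H=\mathbb R^k$ describes $k$ *copies* of the plant. Bounded linear maps of $\mathcal H$, applied entrywise, commute with $A,B,C$.

A *direction set* $\mathcal U\subset\mathbb R^{km}$ is a finite set of unit vectors with $0\in\operatorname{int}\operatorname{conv}\mathcal U$. It is *minimal* if it has $km+1$ elements. Put
$$h(y)=\max_{u\in\mathcal U}\langle u,y\rangle,\qquad \alpha(\mathcal U)=\min_{|y|=1}h(y).$$
The action set is $\mathcal A=\{qu:q\in\mathcal Q,\ u\in\mathcal U\}$. Here $\mathcal Q=\lambda\mathbb Z_{\ge0}$ for the uniform extension, and $\mathcal Q=\{0\}\cup\lambda^{\mathbb Z}$, $\lambda>1$, for the logarithmic one. We also use the *ray law*, $\mathcal Q=[0,\infty)$.

From now on, $\Psi(y)$ is the convex hull of the points of $\mathcal A$ nearest to $y$. Then (1) is the loop of [1] with direction set $-\mathcal U$, in Filippov's sense. We have
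$$\Psi(y)=Q(h(y))\,\partial h(y), \tag{3}$$
where $Q(\eta)$ is the convex hull of the points of $\mathcal Q$ nearest to $\eta$, and $\partial h(y)$ is the convex hull of the maximizing directions.

Every $v\in\Psi(y)$ satisfies $|v|\le2|y|$ and is a subgradient at $y$ of the convex function
$$f(y)=\max_{a\in\mathcal A}\big(\langle a,y\rangle-\tfrac12|a|^2\big),\qquad 0\le f(y)\le\tfrac12|y|^2.$$
The map $\Psi$ is upper semicontinuous with compact convex values, so solutions exist and extend to $[0,\infty)$.

For the logarithmic extension, put $r_\lambda=(\lambda+1)/(2\lambda)$. A nonzero nearest action $qu$ satisfies $h(y)/q\in[r_\lambda,\lambda r_\lambda]$. The function $\chi(\eta)=(2\eta-1)/\eta^2$ exceeds $4\lambda/(1+\lambda)^2$ exactly on the interior of this interval. Therefore
$$|y|^2-|y-qu|^2=h(y)^2\chi(h(y)/q)\ge\frac{4\lambda\,\alpha(\mathcal U)^2}{(1+\lambda)^2}|y|^2. \tag{4}$$

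### 2.3. Controller families and the frequency condition

Fix $\alpha,\beta\in(0,1)$ and $\lambda>1$. We study three families, each allowing every number of copies. Each comes with quadratic forms $\pi_j(y,v)$ and a nominal gain $\kappa$.

| Family | Controllers | Forms $\pi_j$ | $\kappa$ |
|---|---|---|---|
| $\mathsf{Uni}(\alpha)$ | uniform, any step, $\alpha(\mathcal U)\ge\alpha$ | $\langle v,y\rangle-\lvert v\rvert^2$ and $\langle v,y\rangle-\alpha^2\lvert y\rvert^2$ | $1$ |
| $\mathsf{Log}(\lambda)$ | logarithmic with step $\lambda$, any $\mathcal U$ | $\langle v,y\rangle-r_\lambda\lvert v\rvert^2$ | $0$ |
| $\mathsf{Rel}(\beta)$ | logarithmic, any step and $\mathcal U$ with $\operatorname{dist}(y,\mathcal A)\le\beta\lvert y\rvert$ for all $y$ | $\beta^2\lvert y\rvert^2-\lvert y-v\rvert^2$ | $1$ |

A family is *uniformly stable* if there are $c_1,c_2,\varepsilon>0$ such that all solutions, for all its members, satisfy
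$$|x(t)|\le c_1e^{-\varepsilon t}|x(0)|+c_2\big(\|\Delta\|_{L^\infty[0,t]}+b\big). \tag{5}$$
The bias $b$ is the step for a uniform extension, and zero otherwise.

By (3), a uniform law and the ray law with the same directions differ by an input disturbance of at most half a step. Hence (5) holds for $\mathsf{Uni}(\alpha)$ if and only if it holds for the corresponding ray laws, with the same constants and $b=0$. In the proofs we replace $\mathsf{Uni}(\alpha)$ by these ray laws.

With this convention, $\pi_j(y,v)\ge0$ at every nearest action $v$ and at $v=\kappa y$. Each $\pi_j$ is concave in $v$, so the inequality extends to convex combinations.

Let $\mathcal M$ be the cone of finite sums
$$M(\omega)=\sum_l\nu_l(1-e^{-i\omega\tau_l}),\qquad \nu_l\ge0,\quad\tau_l\in\mathbb R.$$
Put $A_\kappa=A-\kappa BC$ and $H(s)=C(sI-A_\kappa)^{-1}B$. The following condition involves only one copy of the plant.

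**(F)** $A_\kappa$ is Hurwitz, and there are $M\in\mathcal M$ and $\theta_j\ge0$ such that
$$\operatorname{Re}\big(M(\omega)v^*y\big)+\sum_j\theta_j\pi_j(y,v)\le-|w|^2 \tag{6}$$
for all $\omega\in\mathbb R$ and $w\in\mathbb C^m$, where $y=-H(i\omega)w$ and $v=w+\kappa y$.

## 3. Exact Absolute Stability Analysis of Nearest-Action Control

We begin with sufficiency, following the homotopy method of [10].

**Lemma 1.** *If (F) holds, the family is uniformly stable.*

**Proof.** All constants below are independent of the controller and the number of copies. For $s\in[0,1]$, consider the loop with $v=(1-s)\kappa y+s\psi$, $\psi\in\Psi(y)$. Then $\pi_j(y,v)\ge0$, and $v$ is a subgradient of $f_s=(1-s)\kappa|\cdot|^2/2+sf$.

Suppose first that $x,\Delta\in L^2$, and extend all signals by zero to $t<0$. Then
$$\int\langle v(t),y(t)-y(t-\tau)\rangle\,dt\ge\int\big(f_s(y(t))-f_s(y(t-\tau))\big)dt=0.$$
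Thus $J(y,v)\ge0$, where $J$ is the bounded quadratic form on $L^2$ whose symbol is the left side of (6).

Put $w=v-\kappa y$. Then $\dot x=A_\kappa x+B(\Delta-w)$, so $y=-Hw+e$ with $\|e\|_2\le c(|x(0)|+\|\Delta\|_2)$. Applying (6) to each copy gives
$$0\le J(y,v)\le-\|w\|_2^2+c\big(\|w\|_2\|e\|_2+\|e\|_2^2\big).$$
Consequently, for some $\Gamma$,
$$\|x\|_2\le\Gamma\big(|x(0)|+\|\Delta\|_2\big). \tag{7}$$

For $s=0$, every solution with $\Delta\in L^2$ is in $L^2$. Suppose this holds for $s$. On $[0,T]$, a solution for $s'$ is a solution for $s$ with an extra disturbance bounded by $3\|C\||s'-s||x|$. Continue it beyond $T$ in the unforced $s$-loop and apply (7). If $6\Gamma\|C\||s'-s|\le1$, its $L^2[0,T]$ norm is bounded independently of $T$. Finitely many such steps give (7) for all solutions at $s=1$.

Take any solution on $[0,T]$ and continue it unforced. Estimate (7) and the state equation bound $x$ and $\dot x$ in $L^2$, so
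$$|x(t)|^2\le c\big(|x(t')|^2+\|\Delta\|_2^2\big),\qquad 0\le t'\le t\le T.$$
Set $t=T$, average over $t'$, and use (7) again:
$$|x(T)|^2\le c'T^{-1}|x(0)|^2+c'(1+T)\|\Delta\|_\infty^2.$$
Iterating with $T=4c'$ gives (5). ∎

For the converse we need a dual solution and a way to embed prescribed vectors in a direction set.

**Lemma 2.** *Let $A_\kappa$ be Hurwitz. Let $\pi_j$ be quadratic forms such that, for $v\neq0$, all $\pi_j(0,v)\le0$ and $\pi_1(0,v)<0$. If (6) is infeasible, there is a nonzero finite measure $\mu$ on $\{(\omega,w):\omega\in\mathbb R,\ |w|=1,\ y\neq0\}$ such that*
$$\int\pi_j(y,v)\,d\mu\ge0,\qquad R_\mu(\tau):=\int\operatorname{Re}(e^{-i\omega\tau}v^*y)\,d\mu\le R_\mu(0) \tag{8}$$
*for all $j$ and $\tau$.*

**Proof.** The left sides of (6) extend continuously to the compact space $\overline{\mathbb R}\times\{|w|=1\}$, with $y=0$ at infinity. They form a convex cone that contains no strictly negative function. By the Hahn–Banach theorem, some probability measure is nonnegative on this cone, which is (8).

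The set $\{y=0\}$ contributes nothing to $R_\mu$ and contributes nonpositively to each $\int\pi_j$. It cannot carry all the mass, because $\pi_1<0$ there. Remove it. ∎

**Lemma 3.** *Let $p_1,\dots,p_N\in E=\mathbb R^{km}$, $N\ge0$, be linearly independent with $|p_l|<1$, and let $0\le\alpha<\gamma<1$. There are further copies, with input space $E'$, and a direction set in $E\oplus E'$ such that for $y\in E$:*

1. *$h(y)\le\max\{\gamma|y|,\langle p_1,y\rangle,\dots,\langle p_N,y\rangle\}$;*
2. *if $\langle p_l,y\rangle$ attains this maximum, then it equals $h(y)$ and $p_l\in\partial h(y)$.*

*The direction set can be chosen minimal. Alternatively, it can be chosen with $\alpha(\mathcal U)>\alpha$.*

**Proof.** Take $\dim E'>N$ and orthonormal $e_1,\dots,e_N\in E'$. The $2N$ unit vectors $p_l\pm\sqrt{1-|p_l|^2}\,e_l$ are linearly independent, and each pair has midpoint $p_l$. Both properties hold if all remaining directions lie in
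$$\mathcal D=\{u:|u|=1,\ |u_E|<\gamma\}.$$
This set is symmetric and open in the sphere, and it spans $E\oplus E'$.

For a minimal set, extend the $2N$ vectors to a basis using elements of $\mathcal D$. At least one such element $u_0$ is needed. Add the normalization of $-u_0-\delta u_\Sigma$, where $u_\Sigma$ is the sum of the other basis vectors. For small $\delta>0$ it lies in $\mathcal D$, and the resulting simplex contains $0$ in its interior.

For the alternative, fix $\gamma'\in(\alpha,\gamma)$. A unit vector with $|z_E|>\gamma'$ can be rotated toward $E'$, through an angle at most $\arccos\gamma'$, until its $E$-component has norm $\gamma'$. So the open caps $\{z:\langle u,z\rangle>\alpha\}$, $u\in\mathcal D$, cover the sphere. Add the centers of a finite subcover. ∎

**Theorem 1.** *Each of $\mathsf{Uni}(\alpha)$, $\mathsf{Log}(\lambda)$ and $\mathsf{Rel}(\beta)$ is uniformly stable if and only if its condition (F) holds. For $\mathsf{Log}(\lambda)$, (F) remains necessary if only minimal direction sets are admitted.*

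**Proof.** By Lemma 1, only necessity remains. Assume (5).

*Step 1: $A_\kappa$ is Hurwitz.* For any $\delta>0$, the family has a member with $|v-\kappa y|\le\delta|y|$ for all outputs $y$ of the first copy and all $v\in\Psi(y)$. When $\kappa=1$, take dense directions and, for $\mathsf{Rel}(\beta)$, a step near $1$. When $\kappa=0$, use Lemma 3 with $N=0$ and small $\gamma$.

A solution of $\dot x=A_\kappa x$ in the first copy then solves (1) with $\Delta=v-\kappa y$. Letting $\delta\to0$ in (5) gives $\|e^{A_\kappa t}\|\le c_1e^{-\varepsilon t}$.

*Step 2: a trajectory of constant norm.* Suppose (6) is infeasible, and take $\mu$ from Lemma 2. Let $\mathcal H$ be an infinite-dimensional real Hilbert space containing $L^2(\mu;\mathbb C)$. Multiply the three functions
$$-(i\omega I-A_\kappa)^{-1}Bw,\qquad y,\qquad v$$
of $(\omega,w)$ by $e^{i\omega t}$. This defines continuous curves $x(t)\in\mathcal H^n$ and $y(t),v(t)\in\mathcal H^m$ of constant norm, with $\dot x=Ax-Bv$ and $y=Cx\ne0$. By (8),
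$$\pi_j(y(t),v(t))\ge0,\qquad\langle v(t'),y(t)\rangle\le\langle v(t),y(t)\rangle.$$
Moreover, $y(t')=y(t)$ forces $e^{i\omega t'}=e^{i\omega t}$ for $\mu$-almost every $(\omega,w)$, and hence $v(t')=v(t)$.

Fix $\kappa'\in(0,1)$ so close to $1$ that all $\pi_j(y,\kappa'y)>0$. For $\eta\in(0,1)$ put $\tilde v=(1-\eta)v+\eta\kappa'y$. By concavity, all $\pi_j(y,\tilde v)>0$. In particular, the constant $\tilde R=\langle\tilde v,y\rangle$ is positive. Also
$$\langle\tilde v(t'),y(t)\rangle\le\tilde R-\tfrac12\eta\kappa'|y(t')-y(t)|^2. \tag{9}$$
So the left side equals $\tilde R$ only if $\tilde v(t')=\tilde v(t)$.

*Step 3: scaling.* The inequalities $\pi_j>0$ let us multiply the trajectory by a constant so that $|\tilde v|<1$ and the following holds.

- For $\mathsf{Uni}(\alpha)$: $\tilde R=1>\alpha|y|$.
- For $\mathsf{Log}(\lambda)$: $\tilde R\in(r_\lambda,\lambda r_\lambda)$, by taking $\tilde R$ just above $r_\lambda$. Put $\alpha=0$.
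- For $\mathsf{Rel}(\beta)$: $2\tilde R-1>(1-\beta^2)|y|^2$, by taking $|\tilde v|$ just below $1$.

The last inequality says $\chi(\tilde R)\tilde R^2/|y|^2>1-\beta^2$. In that case choose $\alpha$ just below $\tilde R/|y|$, and choose $\lambda$ with $4\lambda/(1+\lambda)^2$ just below $\chi(\tilde R)$. Then $\tilde R\in(r_\lambda,\lambda r_\lambda)$. By (4), this step and any $\mathcal U$ with $\alpha(\mathcal U)\ge\alpha$ give a member of $\mathsf{Rel}(\beta)$.

In all three cases, $Q$ is single-valued and continuous near $\tilde R$, with $Q(\tilde R)=1$. Fix $\gamma$ with $\alpha<\gamma<\tilde R/|y|$; note that $\tilde R/|y|<1$.

*Step 4: finitely many directions and copies.* Fix $T,\delta>0$. By (9) and compactness, there is $\delta'>0$ such that, on $[0,T]^2$,
$$|\tilde v(t')-\tilde v(t)|\ge\delta\ \Longrightarrow\ \langle\tilde v(t'),y(t)\rangle\le\tilde R-\delta'.$$
For small $\zeta>0$, choose in turn:

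- a $\zeta$-net $\tilde v(t_1),\dots,\tilde v(t_N)$ of $\tilde v([0,T])$;
- an orthogonal projection $\Pi$ of $\mathcal H$, of finite rank $k\ge N$, that moves $x,y,v,\tilde v$ by at most $\zeta$ on $[0,T]$;
- linearly independent $p_l\in(\Pi\mathcal H)^m$ with $|p_l-\tilde v(t_l)|\le2\zeta$.

Let $p(t)$ be the first $p_l$ maximizing $\langle p_l,\Pi y(t)\rangle$. The maximum is $\tilde R+O(\zeta)$, so $|p(t)-\tilde v(t)|\le\delta+2\zeta$ for small $\zeta$.

Lemma 3 and (3) give a member of the family, minimal in the case of $\mathsf{Log}(\lambda)$, and a selection
$$\psi(t)=(1+O(\zeta))\,p(t)\in\Psi(\Pi y(t)).$$
With the further copies at rest, $\Pi x$ solves (1) for $\Delta=\psi-\Pi v$. Apply (5) at time $T$, and let $\zeta\to0$ and then $\delta\to0$:
$$|x|\le c_1e^{-\varepsilon T}|x|+c_2\eta\,|v-\kappa'y|.$$
This inequality is unaffected by the scaling in Step 3. Letting $T\to\infty$ and $\eta\to0$ gives $x=0$, a contradiction. ∎

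### 3.1. Best Decay Rate with Uniformly Extended Actions

Rate certificates for general gradient maps use exponentially weighted multipliers [18]. Here no weights are needed, and the certificate is exact.

**Corollary 1.** *If $\mathsf{Uni}(\alpha)$ is uniformly stable, the supremum of the rates $\varepsilon$ admissible in (5) equals*
$$\sup\{\sigma>0:(A+\sigma I,B,C)\text{ satisfies (F)}\}.$$

**Proof.** Ray laws are positively homogeneous. So $x$ solves (1) with disturbance $\Delta$ exactly when $\tilde x=e^{\sigma t}x$ solves the shifted loop with $\tilde\Delta=e^{\sigma t}\Delta$. If the shifted plant satisfies (F), Theorem 1 gives (5) with rate $\sigma$.

Conversely, (5) with $\varepsilon>\sigma>0$ gives
$$|\tilde x(t)|\le c_1e^{-(\varepsilon-\sigma)t}|\tilde x(0)|+c_2e^{\sigma t}\|\tilde\Delta\|_{L^\infty[0,t]}.$$
Iterating over windows of a fixed large length shows that the shifted family is uniformly stable. Theorem 1 then gives (F). ∎

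### 3.2. Step Threshold and Oscillations with Logarithmically Extended Actions

For Hurwitz $A$, define
$$r^*=\inf\big\{r:\ \exists M\in\mathcal M\ \ \forall\omega,\ \ \operatorname{He}[(1+M(\omega))G(i\omega)]+rI\succeq0\big\}.$$
Take $\kappa=0$ and the single form $\langle v,y\rangle-r|v|^2$, $r>0$. Letting $\omega\to\infty$ in (6) shows that its coefficient $\theta_1$ must be positive. Dividing by $\theta_1$, we see that (6) is feasible exactly when $r>r^*$. Theorem 1 therefore gives the following.

**Corollary 2.** *$\mathsf{Log}(\lambda)$ is uniformly stable if and only if $A$ is Hurwitz and $r_\lambda>r^*$. For Hurwitz $A$, the admissible steps are all $\lambda>1$ if $r^*\le\frac12$, those below $1/(2r^*-1)$ if $\frac12<r^*<1$, and none if $r^*\ge1$.*

A failure of uniform stability might mean only that the constants deteriorate as copies are added. We now show that an individual loop fails, under the following assumption.

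**(H)** $A$ is Hurwitz and $CB$ is symmetric. For some $w\in\mathbb C^m$ and $\omega_0\ne0$, the function $g(\omega)=w^*G(i\omega)w$ is real and negative at $\omega_0$, and $\operatorname{Im}g$ changes sign there.

For a scalar Hurwitz plant, (H) only asks that the Nyquist curve cross the negative real axis at a nonzero frequency.

To a smooth, compactly supported complex matrix function $W(\omega)$ with $m$ rows, associate
$$R(\tau)=-\int\operatorname{Re}\big[e^{-i\omega\tau}\operatorname{tr}(W^*GW)\big]d\omega,\qquad V=\int\operatorname{tr}(W^*W)\,d\omega,$$
$$\rho(\tau)=\frac{(1+\tau^2)(R(0)-R(\tau))+\tau R'(0)}{\tau^2}.$$
Since $R$ is a Schwartz function, $\rho$ is continuous on $\overline{\mathbb R}$, with $\rho(0)=-R''(0)/2$ and $\rho(\infty)=R(0)$.

**Lemma 4.** *Assume (H) and $r_\lambda<r^*$. Then there are $W_+$ and $W_-$ with*
$$\rho_\pm>0\text{ on }\overline{\mathbb R},\qquad R_\pm(0)>r_\lambda V_\pm,\qquad\pm R_\pm'(0)>0.$$

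**Proof.** The triples $(\rho,R(0)-r_\lambda V,R'(0))$ form a convex cone, because columns can be concatenated. Suppose the claim fails for one sign. Separation gives a nonzero triple $(\nu,\theta,d)$, with $\nu\ge0$ a finite measure on $\overline{\mathbb R}$ and $\theta\ge0$, that is nonpositive on this cone. Since $W$ is arbitrary,
$$\operatorname{He}\big[(\theta+\nu_\infty+M(\omega))G(i\omega)\big]+\theta r_\lambda I\succeq0\quad\text{for all }\omega, \tag{10}$$
where $\nu_\infty=\nu(\{\infty\})$ and
$$M(\omega)=-id\omega+\int_{\mathbb R}\frac{(1+\tau^2)(1-e^{-i\omega\tau})-i\omega\tau}{\tau^2}\,d\nu(\tau).$$
The integrand is read as $\omega^2/2$ at $\tau=0$. The function $M$ is continuous, with $\operatorname{Re}M\ge0$ and $|M|\le c(1+\omega^2)$. We show that $(\nu,\theta,d)=0$.

*First, $\theta=\nu_\infty=0$.* Lemma 2, applied with $r=r^*$, gives a measure $\mu$ of mass $|\mu|>0$ with $R_\mu(\tau)\le R_\mu(0)$ and $R_\mu(0)>r_\lambda|\mu|$.

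By the Lévy–Khintchine theorem [17, Theorem 8.1], $e^{-tM}$ is the Fourier transform of a probability measure for each $t>0$. So is $(1+\epsilon M)^{-1}=\int_0^\infty e^{-t-\epsilon tM}dt$ for $\epsilon>0$. Thus $M_\epsilon=M/(1+\epsilon M)$ is $\epsilon^{-1}$ times an average of functions $1-e^{-i\omega\tau}$, and
$$\int\operatorname{Re}(M_\epsilon w^*Gw)\,d\mu\le0.$$
We have
$$\operatorname{He}(M_\epsilon G)=\frac{\operatorname{He}(MG)+\epsilon|M|^2\operatorname{He}G}{|1+\epsilon M|^2}.$$
This is bounded below uniformly in $\omega$ and $\epsilon$. Indeed, $\operatorname{He}(MG)$ is bounded below by (10), the denominator is at least $\max\{1,\epsilon|M|\}$, and symmetry of $CB$ gives $\operatorname{He}G=O((1+\omega^2)^{-1})$.

Fatou's lemma yields $\int\operatorname{Re}(Mw^*Gw)\,d\mu\le0$. Integrating (10) now gives $(\theta+\nu_\infty)R_\mu(0)\le\theta r_\lambda|\mu|$, so $\theta=\nu_\infty=0$.

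*Second, $\nu=0$ and $d=0$.* Now $\operatorname{Re}(Mg)\ge0$ everywhere, which forces $\operatorname{Re}M(\omega_0)=0$. So $\nu$ is carried by the nonzero multiples of $2\pi/\omega_0$. Hence $M=P+id'\omega$, where $d'$ is real and
$$P(\omega)=\sum_{l\neq0}\nu_l\big(1-e^{-2\pi il\omega/\omega_0}\big),\qquad\nu_l\ge0,\quad\sum_l\nu_l<\infty.$$
Near $\omega_0$ we have $\operatorname{Im}M\operatorname{Im}g\le\operatorname{Re}M\operatorname{Re}g\le0$. Since $\operatorname{Im}g$ changes sign, $\operatorname{Im}M(\omega_0)=0$, and so $d'=0$. The same inequality at $\omega_0+\delta$ then gives
$$\operatorname{Re}P(\delta)\le o(1)\,|\operatorname{Im}P(\delta)|\qquad(\delta\to0).$$

Since $\operatorname{Im}g$ is a nonzero rational function, $\operatorname{Im}g(l\omega_0)\ne0$ for some integer $l$. Use $\operatorname{Re}(Pg)\ge0$ at both points $l\omega_0\pm\delta$. As $\operatorname{Im}P$ is odd, this gives $|\operatorname{Im}P(\delta)|\le c\operatorname{Re}P(\delta)$ for small $\delta$. Together, the two bounds force $P=0$ near $0$. Therefore $\nu=0$ and $d=0$, a contradiction. ∎

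**Theorem 2.** *Assume (H) and $r_\lambda<r^*$. For some number of copies and some minimal direction set, the loop with logarithmic step $\lambda$ and $\Delta=0$ has a nonconstant periodic solution.*

**Proof.** *Step 1: periodic trajectories.* Take $W_\pm$ from Lemma 4. One convex combination $R$ of $R_+$ and $R_-$ has $R'(0)=0$. It satisfies $R(0)-R(\tau)\ge c\tau^2/(1+\tau^2)$ with $c>0$.

Replace the integrals defining $R_\pm,V_\pm$ by Riemann sums on $(2\pi/T)\mathbb Z$. By Poisson summation, $R_\pm$ becomes $\sum_lR_\pm(\cdot+lT)$. The change tends to zero in $C^2[-T/2,T/2]$ as $T\to\infty$. Fix $T$ large, and let $R_s,V_s$, $s\in[0,1]$, be the convex combinations of the sampled quantities. Then $R_s'(0)$ is affine in $s$ and changes sign at some $s_0\in(0,1)$, where
$$R_{s_0}''(0)<0,\qquad R_{s_0}(\tau)<R_{s_0}(0)\quad\text{for }0<|\tau|\le T/2. \tag{11}$$
Also $R_{s_0}(0)>r_\lambda V_{s_0}$. After scaling, $V_{s_0}<1$ and $R_{s_0}(0)\in(r_\lambda,\lambda r_\lambda)$.

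Give each sampled complex column two copies of the plant. Multiply the column by $e^{i\omega t}$ and by the square root of its weight. This defines a $T$-periodic input $v(t)=S(t)v(0)$, continuous in $s$, where $S(t)$ is a group of rotations of the copies. The periodic response $y$ to $-v$ satisfies
$$|v(t)|^2=V_s,\qquad\langle v(\tau),y(t)\rangle=R_s(\tau-t).$$

*Step 2: a piecewise constant input.* Let $\ell=T/N$. Add $N$ copies, and let $e_j$, $j\in\mathbb Z/N\mathbb Z$, be a fixed unit input placed in the $j$th of them. The vectors
$$p_j=v(j\ell)+\ell^2e_j$$
are linearly independent. Put $\bar v(t)=p_j$ for $|t-j\ell|<\ell/2$. Let $\bar y$ be the periodic response to $-\bar v$, and set $\Phi_j(t)=\langle p_j,\bar y(t)\rangle$.

The rotation $S(\ell)$, combined with the cyclic shift of the new copies, advances $\bar v$ and $\bar y$ by time $\ell$. Therefore
$$\Phi_{j+1}(t+\ell)=\Phi_j(t). \tag{12}$$

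The following estimates are uniform in $s,j,t$. In the original copies,
$$\bar v-v=-(t-j\ell)\dot v(j\ell)+O(\ell^2)$$
on the $j$th interval. The first term has mean zero on each interval, so it has a primitive of size $O(\ell^2)$. Integration by parts in the convolution with $e^{At}B$ gives a state error $O(\ell^2)$. The output error $z$ thus satisfies $z=O(\ell^2)$ and $\dot z=O(\ell)$. In the new copies, the output and its derivative are $O(\ell^2)$. Hence
$$\Phi_j(t)=R_s(j\ell-t)+\langle v(j\ell),z(t)\rangle+O(\ell^4), \tag{13}$$
and the remainder has time derivative $O(\ell^4)$.

*Step 3: exact switching.* By (13),
$$(\Phi_0-\Phi_1)(\ell/2)=-\ell R_s'(0)+O(\ell^3).$$
For large $N$, the intermediate value theorem gives $s=s(N)$ at which this vanishes, and $s(N)\to s_0$. By (12), also $(\Phi_0-\Phi_{-1})(-\ell/2)=0$. For $|t|<\ell/2$,
$$\tfrac{d}{dt}(\Phi_0-\Phi_{\pm1})=\pm\ell R_s''(0)+O(\ell^2),$$
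so $\Phi_0>\Phi_{\pm1}$ on this interval.

Fix $\tau_0\in(0,T/2)$ with $R_{s_0}''<0$ on $[-2\tau_0,2\tau_0]$. For $|j\ell|\le\tau_0$, the second difference of $\Phi_j(t)$ in $j$ is $\ell^2R_s''(j\ell-t)+O(\ell^4)<0$. So $j=0$ is the unique maximizer in that range. For $\tau_0<|j\ell|\le T/2$, (11) and (13) give $\Phi_j<\Phi_0$ once $N$ is large.

By (12), $\bar v(t)$ is therefore the unique maximizer of $\langle p_j,\bar y(t)\rangle$ between switching times. In particular, $\bar y$ is nonconstant. For large $N$ the maximum lies in $(r_\lambda,\lambda r_\lambda)$, where $Q=1$, and $|p_j|<1$. Lemma 3 with small $\gamma$ gives a minimal direction set for which $\bar v(t)\in\Psi(\bar y(t))$. The copies added by that lemma stay at rest, and $\Delta=0$. ∎

## 4. Illustrative Examples

All realizations below are minimal.

**Example 1: a threshold that the circle criterion misses.** Let $G(s)=5/(s+1)^3$. Since $G(i\sqrt3)=-5/8$ and $\operatorname{Re}M\ge0$, we have $r^*\ge5/8$. For $M=(1-e^{-i\omega\tau})/\tau$ and $\tau\downarrow0$, the function $(1+M)G$ converges uniformly to $5/(1+i\omega)^2$, whose real part is at least $-5/8$. Hence $r^*=5/8$.

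Every step $\lambda<4$ gives exponential stability for all direction sets and all numbers of copies. Assumption (H) holds, so every $\lambda>4$ gives an unforced oscillation for some number of copies and some minimal set. The choice $M=0$, which is the circle criterion, certifies no step, because $\operatorname{Re}G(i)=-5/4$.

**Example 2: a finite threshold with infinite gain margin.** Take a member of O'Shea's family [7],
$$G(s)=\frac{s^2}{(s^2+s/\sqrt6+1)^2}.$$
With $\xi=\omega-1/\omega$, we have $-G(i\omega)=(\xi-i/\sqrt6)^{-2}$. The Nyquist curve avoids the negative real axis, so every positive linear gain is stabilizing. Also $-\operatorname{Re}G\le3/4$, so $r^*\le3/4$.

For the reverse bound we use two harmonics, in the spirit of [15]. At $\omega=1/\sqrt2$ and $\omega=\sqrt2$, the values of $-G$ are $\frac32e^{-i\pi/3}$ and $\frac32e^{i\pi/3}$. Let $R(\tau)$ be the average of $-\operatorname{Re}(e^{-i\omega\tau}G)$ over these frequencies, with weights $\frac23$ and $\frac13$. With $\vartheta=\tau/\sqrt2$,
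$$R(0)=\tfrac34,\qquad R(0)-R(\tau)=(1-\cos\vartheta)\big(1+\cos(\vartheta-\tfrac\pi3)\big)\ge0.$$
Averaging the inequality that defines $r^*$ gives $r^*\ge3/4$. So $\mathsf{Log}(\lambda)$ is uniformly stable exactly for $\lambda<2$.

**Example 3: the weak sector is insufficient for NAC.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal U$ be the cube roots of unity, logarithmically extended with $\lambda\le3$. Since $|y|/2\le h(y)\le|y|$, condition (2) holds with $k_1=1/8$ and $k_2=13/8$. Consider the plant
$$L\dot y=Ky-v,\qquad K=\tfrac12e^{i\pi/3},\qquad L=\tfrac78-K.$$
Then $H_0=G(I+\frac78G)^{-1}=L^{-1}/(s+1)$ has $H^\infty$ norm $8/\sqrt{37}<4/3$. Therefore $G(I+k_1G)^{-1}=H_0(I-\frac34H_0)^{-1}$ is stable, and
$$(I+k_2G)(I+k_1G)^{-1}=(I+\tfrac34H_0)(I-\tfrac34H_0)^{-1}$$
is strictly positive real. All hypotheses of [1, Theorem 1] hold.

However, at $y=2\lambda^je^{-i\pi/3}$ the action $v=\lambda^j=Ky$ is nearest. The loop has arbitrarily large equilibria, even without convexification.

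## 5. Conclusion

For three families of nearest-action laws acting on arbitrarily many identical plants, condition (F) is necessary and sufficient for a common exponential ISS estimate. It fixes the best common rate for uniform extensions and the step threshold for logarithmic ones. Under (H), passing that threshold produces an unforced periodic Filippov solution with a minimal direction set.

Two cases remain open. For a fixed number of copies, (F) is sufficient but is not claimed to be necessary. When both $\alpha$ and a logarithmic step $\lambda$ are prescribed, the proof of Lemma 1 applies with $\kappa=1$ and the forms $\langle v,y\rangle-r_\lambda|v|^2$ and $\langle v,y\rangle-\frac{2\alpha^2}{\lambda+1}|y|^2$, but we have no matching converse.
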